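\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\hF}{\widehat F}
\newcommand{\hf}{\widehat f}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vp}{\boldsymbol p}
\newcommand{\hp}{\widehat{\boldsymbol p}}
\newcommand{\vC}{\boldsymbol C}
\newcommand{\vM}{\boldsymbol M}
\newcommand{\vT}{\boldsymbol T}
\newcommand{\vV}{\boldsymbol V}
\newcommand{\hV}{\widehat{\boldsymbol V}}
\newcommand{\vY}{\overline{\boldsymbol Y}}
\newcommand{\vpsi}{\boldsymbol\psi}
\newcommand{\hpsi}{\widehat{\boldsymbol\psi}}
\newcommand{\vS}{\boldsymbol\Sigma}
\newcommand{\hS}{\widehat{\boldsymbol\Sigma}}
\newcommand{\vD}{\boldsymbol\Delta}
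\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\vnull}{\boldsymbol 0}

\begin{document}

\begin{center}
{\Large\bf Rank Tests for Nonparametric Treatment Effects:\\[1mm]
A Short Proof of the Limit Theorem for the\\[1mm] ANOVA-Type Statistic}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Hypotheses about unweighted relative effects in factorial designs can be tested
with the ANOVA-type statistic of Brunner, Konietschke, Pauly and Puri. Its limit
distribution was originally obtained from two-sample rank theory and a case
analysis of the covariances of all pairwise effects. Here a shorter,
self-contained proof is given. When the distributions are replaced by their
empirical versions one at a time, the estimation error splits exactly into one
sample mean per group, with scores that do not depend on the data of that group.
A single variance bound then yields both asymptotic normality and the consistency
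of the covariance estimator. The level and consistency statements for the tests
are proved as well. Ties, singular covariance matrices and non-convergent sample
size ratios are allowed, and the argument extends to strongly unbalanced designs.

\section{Introduction}\label{intro}

Responses in factorial experiments are often ordinal, skewed or heteroscedastic.
For two samples, such data are commonly summarized by the effect
$w=\int F_1\,dF_2$ of Mann and Whitney (1947). For $d$ samples, Brunner and Puri
(2001) compared each distribution with the unweighted mean $G$ of all $d$
distributions, which gives effects $p_i=\int G\,dF_i$ that are free of the sample
sizes. Brunner, Konietschke, Pauly and Puri (2017), henceforth BKPP, constructed
an ANOVA-type statistic for linear hypotheses about these effects. Their main
result (Theorem~4.1) approximates its null distribution by that of a weighted sum
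of $\chi^2_1$-variables, and their Theorem~4.2 gives the resulting properties of
three tests.

The proof of BKPP works with pairs of samples. It imports two theorems of Brunner
and Munzel (2000): the asymptotic equivalence of each estimated pairwise effect to
a sum of independent variables, and the consistency of a rank estimator of its
variance. Following Konietschke et al.\ (2012), the $d^2$ pairwise effects are
then stacked and their $d^2\times d^2$ covariance matrix is determined case by
case. For the consistency of the estimated covariances, the reader is referred to
the two-sample technique.

Other routes are known. Asymptotic normality follows from the projection theory of
multi-sample $U$-statistics and rank statistics (Lehmann, 1951; H\'ajek, 1968).
Dobler et al.\ (2018) obtain it, also for multivariate data, from empirical process
theory and the functional delta method, assuming that the ratios $n_i/N$ converge.
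These arguments are brief once the general theory is granted, since that theory
supplies the bound on the nonlinear part of the statistic. The covariance
estimator has to be treated in addition; for two samples see the moment
calculations of Brunner and Konietschke (2024).

The aim of this paper is a proof in which the law of large numbers and the central
limit theorem are needed only for bounded i.i.d.\ vectors. It rests on the fact
that the vector of effects is an affine function of each single distribution when
the others are held fixed. One may therefore estimate the distributions one after
another. Each step adds an ordinary sample mean, and the only quantity to be
bounded is the variance of an empirical distribution function at one point.

The ingredients have predecessors. Up to centring, the scores used below are the
usual influence functions, and the supplement of BKPP also collects the linear
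terms by subject. The estimated scores are linear combinations of placements (Orban
and Wolfe, 1982). Using their empirical covariances is the method of structural
components of Sen (1960) and DeLong et al.\ (1988); an analogous estimator for
repeated measures appears in Dobler et al.\ (2026). Oku (2026) motivates the
two-sample variance estimator by varying one observation at a time. Our successive
replacement is the Doob martingale decomposition with respect to whole samples, and
the conditioning step is the one familiar from sample splitting (Schick, 1986;
Kennedy et al., 2020). The contribution here is the observation that the groups of
the design already provide such a split, so that one bound gives the whole theorem.

Section~\ref{mod} fixes the model and the estimators, and Section~\ref{asy} reduces
them to sample means. The two theorems of BKPP are stated in Section~\ref{stat}.
Section~\ref{ext} weakens the condition on the sample sizes, Section~\ref{spd}
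illustrates the notation, and Section~\ref{dis} compares the proofs. The Appendix
contains the complete arguments.

\section{Notation and Statistical Model}\label{mod}

Let $d\ge2$ and the distributions $F_1,\dots,F_d$ be fixed, and consider
independent observations
\begin{equation}\label{model}
X_{ik}\sim F_i,\qquad i=1,\dots,d;\quad k=1,\dots,n_i .
\end{equation}
Put $N=\sum_i n_i$ and $n=\min_i n_i\ge2$. Ties are admitted by working with
normalized distribution functions (Ruymgaart, 1980). With $c(u)=0,\frac12,1$ for
$u<0$, $u=0$, $u>0$, these are
\[
F_i(x)=E\,c(x-X_{i1}),\qquad \hF_i(x)=\frac1{n_i}\sum_{k=1}^{n_i}c(x-X_{ik}).
\]
Integrating $c(x-y)+c(y-x)=1$ shows that any two normalized distribution functions
$H_1,H_2$, empirical or not, satisfy
\begin{equation}\label{sym}
\int H_1\,dH_2+\int H_2\,dH_1=1 .
\end{equation}
Let $\ve_1,\dots,\ve_d$ be the unit vectors of $\mathbb R^d$, and let $\|\cdot\|$
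be the Euclidean norm of a vector or matrix. The vector of relative effects and its
rank estimator are
\begin{equation}\label{eff}
\vp=\frac1d\sum_{i,s=1}^d\ve_i\int F_s\,dF_i,\qquad
\hp=\frac1d\sum_{i,s=1}^d\ve_i\int \hF_s\,d\hF_i .
\end{equation}

To group $r$ we attach a score function and its estimator,
\begin{equation}\label{score}
\vpsi_r(x)=\frac1d\sum_{s=1}^dF_s(x)(\ve_r-\ve_s),\qquad
\hpsi_r(x)=\frac1d\sum_{s=1}^d\hF_s(x)(\ve_r-\ve_s).
\end{equation}
Both have squared norm at most $[(d-1)^2+(d-1)]/d^2<1$. The term $s=r$ vanishes,
so that \emph{$\vpsi_r$ does not involve $F_r$, and $\hpsi_r$ does not involve
sample $r$.}

Let $\vS_r=\Cov(\vpsi_r(X_{r1}))$, and let $\hS_r$ be the empirical covariance
matrix, with divisor $n_r-1$, of $\hpsi_r(X_{r1}),\dots,\hpsi_r(X_{rn_r})$. Define
\begin{equation}\label{cov}
\vV_N=\sum_{r=1}^d\frac N{n_r}\vS_r,\qquad \hV_N=\sum_{r=1}^d\frac N{n_r}\hS_r .
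\end{equation}
These are exactly the matrices that BKPP call $\vV$ and $\hV_N$. The translation
between the two notations is given at the end of the Appendix and is not used in
the proofs.

\section{Asymptotic Results}\label{asy}

We begin with an identity that holds for all sample sizes.

\begin{lemma}[Exact Representation]\label{exact}
Let $\vpsi_r^*$ be obtained from $\vpsi_r$ by replacing $F_s$ with $\hF_s$ for
$s<r$ only. Then
\[
\hp-\vp=\sum_{r=1}^d\int\vpsi_r^*\,d(\hF_r-F_r).
\]
\end{lemma}

If the star is dropped, the $r$th summand becomes
\[
\vY_r=\int\vpsi_r\,d(\hF_r-F_r)
=\frac1{n_r}\sum_{k=1}^{n_r}\bigl[\vpsi_r(X_{rk})-E\vpsi_r(X_{r1})\bigr].
\]
The vectors $\vY_1,\dots,\vY_d$ are independent, and each is a centred mean of
bounded i.i.d.\ vectors. The next result says that estimating the scores has a
negligible effect, both in Lemma~\ref{exact} and in $\hS_r$.

\begin{theorem}[Reduction to Sample Means]\label{red}
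In model \eqref{model}:
\begin{itemize}
\item[(a)] $E\,\bigl\|\hp-\vp-\sum_{r=1}^d\vY_r\bigr\|\le d/n$.
\item[(b)] $\hS_r\to\vS_r$ in probability as $n\to\infty$, for $r=1,\dots,d$.
\end{itemize}
\end{theorem}

As $\hS_r$ is bounded, the convergence in (b) also holds in $L_2$.

\section{Test Statistics}\label{stat}

For a contrast matrix $\vC$, let $\vT=\vC'(\vC\vC')^+\vC$ be the orthogonal
projection onto its row space. The hypothesis $H_0^p:\vC\vp=\vnull$ is the same as
$\vT\vp=\vnull$, and the ANOVA-type statistic is
\[
Q_N=\frac{N\,\hp'\vT\hp}{\tr(\vT\hV_N)}=\frac{N\|\vT\hp\|^2}{\tr(\vT\hV_N)} .
\]
The assumptions of BKPP are
\begin{gather}
n\to\infty\quad\text{with}\quad N/n_i\le N_0<\infty,\quad i=1,\dots,d,\label{size}\\
\tr(\vT\vV_N)\ne0 ,\label{nondeg}
\end{gather}
where the second is imposed in the text preceding their Theorem~4.1. Since
$\tr(\vT\vS_r)=\tr(\vT\vS_r\vT)\ge0$, it says that $\tr(\vT\vS_r)>0$ for at least
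one $r$, whatever the sample sizes. If $\tr(\vT\hV_N)=0$, we set $Q_N=0$ and do not
reject. By Theorem~\ref{red}(b) the probability of this event tends to zero, and it
is ignored from now on.

Let $\vxi=(\xi_1,\dots,\xi_d)'$ be a standard normal vector. For a positive
semidefinite matrix $\vM$ with $\tr(\vT\vM)>0$, put
\begin{equation}\label{K}
K_{\vM}(x)=P\left(\sum_{i=1}^d\frac{\lambda_i(\vT\vM)}{\tr(\vT\vM)}\,\xi_i^2\le x\right),
\end{equation}
where the $\lambda_i(\vT\vM)$ are the eigenvalues of $\vT\vM$. The matrix $\vV_N$
need not converge under \eqref{size}, so the main theorem compares two sequences of
distributions.

\begin{theorem}[Asymptotic Distribution of $Q_N$; BKPP, Theorem 4.1]\label{main}
Suppose that \eqref{model}, \eqref{size} and \eqref{nondeg} hold. If $\vT\vp=\vnull$,
then
\[
\sup_{x\in\mathbb R}\,\bigl|P(Q_N\le x)-K_{\vV_N}(x)\bigr|\longrightarrow0 .
\]
\end{theorem}

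Fix $\alpha\in(0,1)$, and let $\widehat c(\alpha)$ be the $(1-\alpha)$-quantile of
$K_{\hV_N}$. The three tests of BKPP are
\begin{gather*}
\widehat\varphi_N=\ind\{Q_N>\widehat c(\alpha)\},\qquad
\widetilde\varphi_N=\ind\{Q_N>\chi^2_{\hf,1-\alpha}/\hf\,\},\\
\varphi_N=\ind\{Q_N>F_{1-\alpha}(\hf,\hf_1)\}.
\end{gather*}
The last two use quantiles of $\chi^2$- and $F$-distributions with the degrees of
freedom
\begin{equation}\label{df}
\hf=\frac{[\tr(\vT\hV_N)]^2}{\tr(\vT\hV_N\vT\hV_N)},\qquad
\hf_1=\frac{(\sum_r a_r)^2}{\sum_r a_r^2/(n_r-1)},\qquad a_r=\frac{S_r^2}{N-n_r}.
\end{equation}
Here $S_r^2$ is the empirical variance of the numbers
$\sum_{s\ne r}n_s\hF_s(X_{rk})$, $k=1,\dots,n_r$, which are the differences between
the overall and the within-group midranks. If $S_r^2=0$, then each of the
nondecreasing functions $\hF_s$, $s\ne r$, is constant on sample $r$, and so
$\hS_r=\vnull$. Thus $\hf_1$ is defined whenever $\tr(\vT\hV_N)>0$.

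\begin{theorem}[Level and Consistency; BKPP, Theorem 4.2]\label{tests}
Suppose that \eqref{model}, \eqref{size} and \eqref{nondeg} hold.
\begin{itemize}
\item[(a)] If $\vT\vp=\vnull$, then $E(\widehat\varphi_N)\to\alpha$.
\item[(b)] If $\vT\vp\ne\vnull$, then $E(\widehat\varphi_N)$,
$E(\widetilde\varphi_N)$ and $E(\varphi_N)$ tend to $1$.
\end{itemize}
\end{theorem}

\section{Extension to Strongly Unbalanced Designs}\label{ext}

Theorem~\ref{red} places no restriction on the ratios of the sample sizes. What
matters is that its error bound $d/n$ is small compared with $\sqrt{v_N}$, where
\[
v_N=\frac1N\tr(\vT\vV_N)=\sum_{r=1}^d\frac{\tr(\vT\vS_r)}{n_r}.
\]

\begin{theorem}[Unbalanced Designs]\label{unbal}
Theorems~\ref{main} and \ref{tests} remain true if \eqref{size} is replaced by
$n^2v_N\to\infty$.
\end{theorem}

Since $v_N\ge\sum_r\tr(\vT\vS_r)/N$, it is enough that $N/n^2\to0$. Moreover,
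$v_N\ge\min_r\tr(\vT\vS_r)/n$. Hence, if all $d$ traces are positive, $n\to\infty$
alone suffices.

\section{Specific Designs}\label{spd}

The scores and the matrices \eqref{cov} do not depend on the factorial structure,
which enters only through $\vT$. With the centring matrix $\boldsymbol P_d$, one
takes $\vT=\boldsymbol P_d$ in the one-way layout and
$\vT=\boldsymbol P_a\otimes\boldsymbol P_b$ for the interaction in an $a\times b$
layout.

For two samples, $\vpsi_1=\frac12F_2\cdot(1,-1)'$ and
$\vpsi_2=\frac12F_1\cdot(-1,1)'$. With $\widehat w=\int\hF_1\,d\hF_2$,
Lemma~\ref{exact} reads
\[
\widehat w-w=-\int F_2\,d(\hF_1-F_1)+\int\hF_1\,d(\hF_2-F_2).
\]
The first term is a centred i.i.d.\ mean, and so is the second once sample~1 is
given. For $\vT=\boldsymbol P_2$, the statistic $Q_N$ is the square of the statistic
of Brunner and Munzel (2000).

\section{Discussion}\label{dis}

Apart from standard facts about weak convergence and normal vectors, the proof of
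Theorem~\ref{main} consists of the identity in Lemma~\ref{exact} and the bound
\eqref{key} below. These two steps take the place of the asymptotic equivalence
theorem, the two-sample variance theorem and its extension to covariances. The error
in Theorem~\ref{red}(a) is the same vector as in the projection method. It is bounded
here as a sum of $d$ conditional sample means, so there are no multiple sums to
expand and no uniform results on empirical processes to invoke. Since the
contributions of different groups are independent, their covariance matrices add,
and the $d^2\times d^2$ matrix with its case distinctions is not needed.

The argument relies on the $d$ distributions being estimated from independent
samples. This is the setting of Theorems~4.1 and 4.2 of BKPP. The extension to
repeated measures which they outline, where several marginal distributions are
estimated from the same subjects, is not treated here.

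\begin{center}{\sc\large References}\end{center}
{\footnotesize
\begin{description}\itemsep.5pt

\item {\sc Brunner, E., and Konietschke, F.} (2024). An unbiased rank-based
estimator of the Mann-Whitney variance including the case of ties.
arXiv:2409.05038.

\item {\sc Brunner, E., Konietschke, F., Pauly, M., and Puri, M.~L.} (2017).
Rank-based procedures in factorial designs: Hypotheses about nonparametric treatment
effects. {\em J. Roy. Statist. Soc. B} {\bf 79}, 1463--1485. Section and theorem
numbers refer to arXiv:1606.03973.

\item {\sc Brunner, E., and Munzel, U.} (2000). The nonparametric Behrens-Fisher
problem: Asymptotic theory and a small-sample approximation. {\em Biometrical
Journal} {\bf 42}, 17--25.

\item {\sc Brunner, E., and Puri, M.~L.} (2001). Nonparametric methods in factorial
designs. {\em Statistical Papers} {\bf 42}, 1--52.

\item {\sc DeLong, E.~R., DeLong, D.~M., and Clarke-Pearson, D.~L.} (1988). Comparing
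the areas under two or more correlated receiver operating characteristic curves: A
nonparametric approach. {\em Biometrics} {\bf 44}, 837--845.

\item {\sc Dobler, D., Friedrich, S., and Pauly, M.} (2018). Nonparametric MANOVA in
Mann-Whitney effects. arXiv:1712.06983.

\item {\sc Dobler, D., Kuhn, J.-T., Amro, L., and Sattler, P.} (2026).
Quasi-randomization inference for multivariate Mann-Whitney effects: Potential
finite-sample validity and random missingness. arXiv:2609.07435.

\item {\sc H\'ajek, J.} (1968). Asymptotic normality of simple linear rank statistics
under alternatives. {\em Ann. Math. Statist.} {\bf 39}, 325--346.

\item {\sc Kennedy, E.~H., Balakrishnan, S., and G'Sell, M.} (2020). Sharp instruments
for classifying compliers and generalizing causal effects. {\em Ann. Statist.}
{\bf 48}, 2008--2030.

\item {\sc Konietschke, F., Hothorn, L.~A., and Brunner, E.} (2012). Rank-based
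multiple test procedures and simultaneous confidence intervals. {\em Electronic
Journal of Statistics} {\bf 6}, 738--759.

\item {\sc Lehmann, E.~L.} (1951). Consistency and unbiasedness of certain
nonparametric tests. {\em Ann. Math. Statist.} {\bf 22}, 165--179.

\item {\sc Mann, H.~B., and Whitney, D.~R.} (1947). On a test of whether one of two
random variables is stochastically larger than the other. {\em Ann. Math. Statist.}
{\bf 18}, 50--60.

\item {\sc Oku, M.} (2026). Revisiting the Brunner-Munzel test from the viewpoint of
local linear approximation. arXiv:2609.19986.

\item {\sc Orban, J., and Wolfe, D.~A.} (1982). A class of distribution-free
two-sample tests based on placements. {\em J. Amer. Statist. Assoc.} {\bf 77},
666--672.

\item {\sc Ruymgaart, F.~H.} (1980). A unified approach to the asymptotic distribution
theory of certain midrank statistics. In {\em Statistique non Param\'etrique
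Asymptotique}, Lecture Notes in Mathematics 821, Springer, 1--18.

\item {\sc Schick, A.} (1986). On asymptotically efficient estimation in
semiparametric models. {\em Ann. Statist.} {\bf 14}, 1139--1151.

\item {\sc Sen, P.~K.} (1960). On some convergence properties of $U$-statistics.
{\em Calcutta Statist. Assoc. Bull.} {\bf 10}, 1--18.

\end{description}}

\section{Appendix}\label{app}

\noindent{\bf Proof of Lemma~\ref{exact}.}
Fix $r$. By \eqref{sym}, $\int F_r\,dF_r=\frac12$ and
$\int F_r\,dF_s=1-\int F_s\,dF_r$. Inserting this in \eqref{eff} gives
\[
\vp=\int\vpsi_r\,dF_r+(\text{terms not involving }F_r).
\]
This holds for any $d$ distributions, and $\vpsi_r$ does not involve $F_r$ either.
Now replace $F_1,\dots,F_d$ by $\hF_1,\dots,\hF_d$, one at a time and in this order.
The $r$th replacement changes the vector of effects by
$\int\vpsi_r^*\,d(\hF_r-F_r)$, and the $d$ changes add up to $\hp-\vp$.\eop

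\noindent{\bf Proof of Theorem~\ref{red}.}
Let $\vD$ be either $\vpsi_r^*-\vpsi_r$ or $\hpsi_r-\vpsi_r$. For fixed $x$, $\vD(x)$
is an average of $d$ vectors, each equal to $\vnull$ or to
$[\hF_s(x)-F_s(x)](\ve_r-\ve_s)$. Each of them has expected squared norm at most
$2/(4n_s)\le1/n$, because $\hF_s(x)$ is a mean of $n_s$ i.i.d.\ variables in $[0,1]$
with expectation $F_s(x)$. By convexity, $E\|\vD(x)\|^2\le1/n$. Since $\vD$ is
computed from the samples other than $r$, independence allows us to substitute
$x=X_{rk}$:
\begin{equation}\label{key}
E\|\vD(X_{rk})\|^2\le1/n .
\end{equation}

(a) Take $\vD=\vpsi_r^*-\vpsi_r$. Given the other samples, $\int\vD\,d(\hF_r-F_r)$ is
the centred mean of the i.i.d.\ vectors $\vD(X_{rk})$, $k=1,\dots,n_r$. Hence
\[
E\left\|\int\vD\,d(\hF_r-F_r)\right\|^2\le\frac{E\|\vD(X_{r1})\|^2}{n_r}\le\frac1{n^2}.
\]
So the $r$th summand in Lemma~\ref{exact} differs from $\vY_r$ by at most $1/n$ in
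expected norm. Summation over $r$ proves (a).

(b) Take $\vD=\hpsi_r-\vpsi_r$. As the scores have norm at most $1$, we have
$\|\hpsi_r\hpsi_r'-\vpsi_r\vpsi_r'\|\le2\|\vD\|$ pointwise. By \eqref{key}, the first
and second empirical moments of the vectors $\hpsi_r(X_{rk})$ therefore differ from
those of the vectors $\vpsi_r(X_{rk})$ by at most $2/\sqrt n$ in expected norm. The
latter vectors are bounded and i.i.d., so the law of large numbers proves (b).\eop

\noindent{\bf Proof of Theorem~\ref{main}.}
It suffices to show that every subsequence has a further subsequence along which the
claim holds. We may thus assume that $N/n_r\to\kappa_r\in[1,N_0]$ for all $r$. Put
$\vV=\sum_r\kappa_r\vS_r$, so that $\tr(\vT\vV)>0$ by \eqref{nondeg}. By the central
limit theorem, the independent vectors $\sqrt{n_r}\,\vY_r$ converge in distribution
to $N(\vnull,\vS_r)$. Since $\sqrt N/n\to0$, Theorem~\ref{red} gives
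\begin{equation}\label{lim}
\sqrt N(\hp-\vp)\xrightarrow{\ \mathcal D\ }\vV^{1/2}\vxi,\qquad
\hV_N\xrightarrow{\ P\ }\vV,\qquad \vV_N\longrightarrow\vV ,
\end{equation}
whether or not the hypothesis holds. If $\vT\vp=\vnull$, Slutsky's theorem yields
\[
Q_N\xrightarrow{\ \mathcal D\ }q(\vV),\qquad\text{where}\quad
q(\vM)=\frac{\vxi'\vM^{1/2}\vT\vM^{1/2}\vxi}{\tr(\vT\vM)} .
\]
The matrix $\vM^{1/2}\vT\vM^{1/2}$ has the same eigenvalues as $\vT\vM$. Writing
$\vxi$ in an orthonormal eigenbasis shows that $q(\vM)$ has the distribution function
$K_{\vM}$, which is continuous because some weight in \eqref{K} is positive. Weak
convergence to a continuous distribution function is uniform (P\'olya's theorem).
Applying this to $Q_N$, and to $q(\vM)$, which is continuous in $\vM$, we obtain
\begin{equation}\label{unif}
\sup_x|P(Q_N\le x)-K_{\vV}(x)|\to0,\qquad
\lim_{\vM\to\vV}\,\sup_x|K_{\vM}(x)-K_{\vV}(x)|=0 .
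\end{equation}
The choice $\vM=\vV_N$ completes the proof.\eop

\noindent{\bf Proof of Theorem~\ref{tests}.}
Passing to subsequences as before, we may assume \eqref{lim}.

(a) Let $U_N=K_{\hV_N}(Q_N)$. By \eqref{lim} and \eqref{unif},
$U_N=K_{\vV}(Q_N)+o_P(1)$, so $U_N$ converges in distribution to the uniform law on
$(0,1)$. Since $K_{\hV_N}(\widehat c(\alpha))=1-\alpha$,
\[
P(U_N>1-\alpha)\le E(\widehat\varphi_N)\le P(U_N\ge1-\alpha),
\]
and both bounds tend to $\alpha$.

(b) By \eqref{lim}, $Q_N/N\to\|\vT\vp\|^2/\tr(\vT\vV)>0$ in probability. It remains to
bound the critical values. The distributions $K_{\hV_N}$ and $\chi^2_{\hf}/\hf$ have
mean $1$. Since all $a_r\ge0$, \eqref{df} gives $\hf_1\ge n-1$, so for $n\ge5$ the
distribution $F(\hf,\hf_1)$ has mean $\hf_1/(\hf_1-2)\le2$. By Markov's inequality,
all three critical values are then at most $2/\alpha$.\eop

\noindent{\bf Proof of Theorem~\ref{unbal}.}
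As $v_N\le d/n$, the assumption implies $n\to\infty$ and $v_N\to0$. Let
$A=\{r:\tr(\vT\vS_r)>0\}$. For $r\in A$ we have $1/(n_rv_N)\le1/\tr(\vT\vS_r)$, so we
may assume that $1/(n_rv_N)\to\kappa_r\in[0,\infty)$. Now put
$\vV=\sum_{r\in A}\kappa_r\vT\vS_r\vT$. By the definition of $v_N$, $\tr(\vT\vV)=1$.

For $r\notin A$, the vector $\vT\vpsi_r(X_{r1})$ is almost surely constant. Then,
almost surely, $\vT\vY_r=\vnull$ and $\vT\hS_r\vT$ is the empirical covariance matrix
of the vectors $\vT(\hpsi_r-\vpsi_r)(X_{rk})$. By \eqref{key}, its expected trace is
at most $2/n=o(n_rv_N)$. Since also $d/n=o(\sqrt{v_N})$, Theorem~\ref{red} and the
central limit theorem give
\[
\frac{\vT(\hp-\vp)}{\sqrt{v_N}}\xrightarrow{\ \mathcal D\ }\vV^{1/2}\vxi,\qquad
\frac{\vT\hV_N\vT}{Nv_N}\xrightarrow{\ P\ }\vV,\qquad
\frac{\vT\vV_N\vT}{Nv_N}\longrightarrow\vV .
\]
The function $K_{\vM}$ does not change when $\vM$ is replaced by a positive multiple
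of $\vT\vM\vT$. The two preceding proofs therefore apply with these relations in place
of \eqref{lim}. In the consistency part they now give $v_NQ_N\to\|\vT\vp\|^2>0$ in
probability, so that again $Q_N\to\infty$ in probability.\eop

\noindent{\bf Agreement of \eqref{cov} with the matrices of BKPP.}
Let $\tau_r(s,t)=\frac N{n_r}\Cov(F_s(X_{r1}),F_t(X_{r1}))$. By bilinearity,
\[
\vV_N=\frac1{d^2}\sum_{r,s,t}\tau_r(s,t)(\ve_r-\ve_s)(\ve_r-\ve_t)' .
\]
The $(i,j)$ entry of this matrix is $d^{-2}\sum_{\ell,m}s_{ij}(\ell,m)$, where, with
Kronecker's $\delta$,
\[
s_{ij}(\ell,m)=\delta_{ij}\tau_i(\ell,m)-\delta_{im}\tau_i(\ell,j)
-\delta_{\ell j}\tau_\ell(i,m)+\delta_{\ell m}\tau_\ell(i,j).
\]
This expression is zero if $\ell=i$ or $m=j$. Otherwise, for $i=j$ it consists of the
first term, together with the last if $\ell=m$. For $i\ne j$ it consists of the second
term alone, the second and third, the third alone, the last alone, or no term. These
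are the cases listed in Section~3 of BKPP, whose matrix is formed by the same average
over $\ell$ and $m$. Their estimator replaces $\tau_r(s,t)$ by $N/n_r$ times the
empirical covariance of $\hF_s(X_{rk})$ and $\hF_t(X_{rk})$, $k=1,\dots,n_r$, with
divisor $n_r-1$. Empirical covariance is bilinear too, so the same computation
identifies their estimator with $\hV_N$.\eop

\end{document}
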